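# A Sharp Threshold for the Oracle Property in a High-Dimensional Linear Model with Missing Data and a Shadow Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sparse normal linear model whose response is missing through an unspecified, possibly nonignorable mechanism that does not involve one covariate, the shadow variable. Zhao (2020) proved an oracle property for this model with a fixed number $p$ of covariates. We let $p$ exceed the sample size $N$. Let $s$ be the sparsity of the outcome regression, and $k$ that of the regression of the shadow variable on the other covariates. Assume bounded parameters, a sub-Gaussian and well-conditioned design, and nonzero coefficients above a multiple of $\sqrt{\log p/N}$. We give a polynomial-time procedure that selects the true model and is root-$N$ asymptotically normal when $k\log p=o(\sqrt N)$. It requires $s\log p=o(N)$ for a Gaussian shadow variable, and $s\log p=o(N^{2/3})$ for a general log-linear one, such as a binary one. When $p\ge N^{1+\iota}$ for some $\iota>0$, the condition on $k$ is also necessary. Without it no procedure has the oracle property uniformly, even with standard normal covariates and response probabilities in $[1/4,3/4]$.

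## 1. Introduction

When a regression has many covariates, one wants to learn which of them matter and how precisely their effects are estimated. An estimator has the oracle property if it finds the nonzero coefficients and estimates them at the root-$N$ rate with a normal limit (Fan & Li, 2001; Zou, 2006). Missing outcomes make this harder, especially when the chance of observing an outcome depends on its value, because a model for that dependence can rarely be checked.

A shadow variable predicts the outcome but has no further bearing on its missingness, and it allows the mechanism to be left unspecified (Tang et al., 2003; Zhao & Shao, 2015; Zhao & Ma, 2022). The closest work to ours is Zhao (2020); see also Zhao & Chen (2020). Its Theorem 2 gives the oracle property for a penalized pairwise likelihood. There $p$ is fixed, and the shadow variable follows a parametric model of fixed dimension given the other covariates.

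Results for $p\gg N$ are available when the mechanism is ignorable (Zhang et al., 2023). They are also available, for coefficients up to scale, when it is a function of the outcome times a function of the covariates (Ning et al., 2017; Zhao et al., 2018). Neither assumption lets the outcome and the covariates interact in the mechanism. The review of Y. Zhao (2025) lists $p>N$ among the remaining challenges for shadow variable methods.

In this paper we prove the oracle property for $p\gg N$ and determine when it can hold. The mechanism enters our assumptions only through an eigenvalue condition on the complete cases. The deciding quantity is the sparsity $k$ of the regression of the shadow variable on the other covariates, which would play no role if the mechanism were known to be ignorable. Under the conditions in the abstract, the uniform oracle property is attainable if and only if
$$k\log p=o(\sqrt N).$$
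The necessity holds for each exponential family of shadow variables with a bounded variance function. For a Gaussian shadow variable, and in a range of $k$ given in Theorem 3, we also show that the smallest coefficient size permitting exact selection has order $\sqrt{\log p/N}+k\log p/N$.

Our procedure combines known devices:

- pairwise conditioning (Liang & Qin, 2000);
- local case-control sampling (Fithian & Hastie, 2014);
- the multi-stage lasso (Zhang, 2013);
- balancing weights (Zhang & Zhang, 2014; Javanmard & Montanari, 2014).

For complete data, Li (2020) showed that only the weak coefficients need to be very sparse, and Li et al. (2021) orthogonalized exactly against the strong ones. Our lower bounds use sparse mixtures in the manner of Cai & Guo (2017). Their new ingredient is an explicit nonignorable mechanism that conceals a change in an outcome coefficient behind a sparse change in the law of the shadow variable. All proofs are in the Appendix.

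## 2. Methodology

Let $U\in\mathbb R^p$ and $Z\in\mathbb R$ be fully observed, and let $R$ indicate that $Y$ is observed. We assume
$$Y=\alpha+\beta^\top U+\gamma Z+\epsilon,\qquad \mathrm{pr}(R=1\mid Y,U,Z)=\pi(Y,U),\tag{1}$$
where $\gamma\ne0$, the error $\epsilon\sim N(0,\sigma^2)$ is independent of $(U,Z)$, and $\pi$ is unknown. The data are $N$ independent copies of $(U,Z,R,RY)$. With $\tilde\gamma=\gamma/\sigma^2$, Bayes' rule gives
$$p(z\mid y,u,R=1)=p(z\mid y,u)\propto p(z\mid u)\exp\{\tilde\gamma z(y-\alpha-\beta^\top u)-\gamma\tilde\gamma z^2/2\}.\tag{2}$$
We therefore compare two regressions of $Z$. Regression $f$ is on $U$ in the full sample, and regression $c$ is on $(Y,U)$ in the complete cases. Each has a design vector $x$, a coefficient $\theta$ and a conditioning $\sigma$-field $\mathcal F$. We consider two cases.

**Case G (Gaussian shadow variable).** Here $Z\mid U\sim N(\eta_0+\eta^\top U,\tau^2)$. We put $q=p$, and a *unit* is one subject. Let
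$$x^f=(1,U),\quad D^f=Z,\qquad x^c=R(1,Y,U),\quad D^c=RZ.$$
Let $\mathcal F$ be generated by $U$ in regression $f$ and by $(R,Y,U)$ in regression $c$. All units are *active* in $f$, and those with $R=1$ are active in $c$. By (2), an active unit has $D\mid\mathcal F\sim N(\theta^\top x,\omega^2)$, where $\omega_f^2=\tau^2$ and $\omega_c^{-2}=\tau^{-2}+\gamma\tilde\gamma$. The natural parameters $\zeta=\theta/\omega^2$ are
$$\zeta^f=(\eta_0,\eta)/\tau^2,\qquad \zeta^c=(\eta_0/\tau^2-\tilde\gamma\alpha,\ \tilde\gamma,\ \eta/\tau^2-\tilde\gamma\beta).$$

**Case P (general shadow variable, treated in pairs).** With respect to an unknown measure, discrete or continuous, let
$$p(z\mid u)\propto\exp\{\eta^\top T(z,u)+h(z,u)+r(z,u)\}.$$
Here $T\in\mathbb R^q$ is a known dictionary whose first $p$ entries are $zu$. The function $h$ is given; it may be zero, or a model fitted on held-out data. The function $r$ is an unknown remainder.

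A *unit* is now one of $\lfloor N/2\rfloor$ disjoint pairs of subjects, labeled 1 and 2. Let $z^-\le z^+$ be their ordered shadow values. Put $g=1\{Z_1>Z_2\}$, $V_i=(Y_i,U_i)$ and $\mathcal E=\{0<z^+-z^-\le M\}$ for a constant $M$. For a function $F$ write
$$\Box F=F(z^+,V_1)-F(z^-,V_1)-F(z^+,V_2)+F(z^-,V_2).$$
A unit is active in $f$ if $\mathcal E$ holds, and active in $c$ if also $R_1=R_2=1$. Active units have $x^f=\Box T$ and $x^c=(\Box(zy),\Box T)$, and inactive units have $x=0$. Let $\mathcal F$ be generated by $(z^\pm,U_1,U_2)$, together with $(R_i,Y_i)_{i=1,2}$ in regression $c$.

The operator $\Box$ removes every function of $z$ alone and every function of $(y,u)$ alone. Hence (2) gives, for active units,
$$\operatorname{logit}\mathrm{pr}(g=1\mid\mathcal F)=\theta^\top x+\Box h+\Box r,\qquad \theta^f=\eta,\quad\theta^c=(\tilde\gamma,\eta-\tilde\gamma\beta),\tag{3}$$
where $\beta$ is padded with zeros. In this case we set $\omega=1$ and $\zeta=\theta$.

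In both cases, index by $j$ the entry belonging to $U_j$ and by $Y$ the entry belonging to $Y$. Then
$$\beta_j=(\zeta^f_j-\zeta^c_j)/\zeta^c_Y,\qquad j=1,\dots,p.\tag{4}$$

## 3. Computation

Give half of the units to each regression, and divide each half into blocks 0, 1 and 2 of common size $n\asymp N$. Let $L=\log(N+q)$ and $\lambda=C_\lambda\sqrt{L/n}$. The tuning constants $C_\lambda,\kappa,B$ are fixed in the proofs and depend only on the constant $K$ of Section 4. Write $\mathbb P_n$ for the average over the block in use, and $\psi(t)=\log(1+e^t)$. Steps 1–3 are run for each regression separately.

**Step 1 (Case P only).** On block 0, let $\tilde\theta$ minimize
$$\mathbb P_n1_{\rm active}\{\psi(b^\top x+\Box h)-g(b^\top x+\Box h)\}+\lambda\|b\|_1 .$$
For each active unit in blocks 1 and 2, put $\tilde\mu=\psi'(\tilde\theta^\top x+\Box h)$. Keep the unit with probability $1-\tilde\mu$ if $g=1$, and with probability $\tilde\mu$ if $g=0$. Kept units receive the response $D=\tilde\theta^\top x+4g-2$. All other units become inactive, with $x=0$ and $D=0$.

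**Step 2.** On block 1, start from $J_0=\emptyset$. For $t=1,\dots,t_*=\lceil\log_2n\rceil+1$, compute
$$\theta^t\in\arg\min_b\ \tfrac12\mathbb P_n(D-b^\top x)^2+\lambda\|b_{J_{t-1}^c}\|_1,\qquad J_t=\{l:|\theta^t_l|>\kappa\lambda\}.$$
Set $J=J_{t_*}$.

**Step 3.** On block 2, for each entry $l$, let $v^{(l)}\in\mathbb R^n$ be the shortest vector satisfying
$$\|v\|_\infty\le B,\qquad \big|\mathbb P_nvx_{l'}-1\{l'=l\}\big|\le\lambda1\{l'\notin J\}\quad\text{for all }l'.\tag{5}$$
It vanishes on inactive units. Put $\hat\theta_l=\mathbb P_nv^{(l)}D$.

In Case P, set $\hat\zeta=\hat\theta$. In Case G, let $n_J$ be the number of active units in block 2 minus $|J|$. Let $\hat\omega^2$ be the residual sum of squares of $D$ on $x_J$ in that block, divided by $n_J$, and set $\hat\zeta=\hat\theta/\hat\omega^2$.

**Step 4.** Obtain $\hat\beta$ by substituting $\hat\zeta^f$ and $\hat\zeta^c$ in (4). If any step is undefined, set $\hat\beta=0$.

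All optimization problems are convex, and $\pi$ is never estimated.

## 4. Asymptotic Theory

The law of the data may change with $N$. Our limits hold along every sequence of laws satisfying the stated conditions, and hence uniformly. Fix $K\ge1$, and let $S=\{j:\beta_j\ne0\}$. Call a nonzero $\beta_j$ *weak* if $|\beta_j|<C_w\sqrt{L/N}$, where $C_w$ is a large constant depending only on $K$.

- **(C1)** $\|\beta\|_2,\|\eta\|_2\le K$ and $|\gamma|,\sigma\in[1/K,K]$. In Case G, also $\tau\in[1/K,K]$ and $|\alpha|,|\eta_0|\le K$.
- **(C2)** For $x=x^f$ and $x=x^c$ of Section 2 and every unit vector $b$, the variable $b^\top x$ has sub-Gaussian norm at most $K$, and $E(b^\top x)^2\ge1/K$.
- **(C3)** In Case P, $\|1_{\mathcal E}\Box h\|_{L^4}\le K$ and $\|1_{\mathcal E}\Box r\|_{L^4}\le r_N\to0$.
- **(C4)** $|S|\le s$ and $\|\eta\|_0\le k$, where $k\ge1$ and $(s+k)L=o(N)$. At most $w\le s$ coefficients are weak.

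The mechanism appears only in (C2). It need not be smooth, sparse or bounded away from zero. Taking $w=s$ imposes no lower bound on the coefficients. Define
$$\Delta_N=\begin{cases}(k+w)L/N&\text{in Case G},\\ (k+w)L/N+(sL/N)^{3/2}+r_N&\text{in Case P}.\end{cases}$$
We first describe the estimator before selection. The standard error $\mathrm{se}(a)$ is given in Section 5.

**Theorem 1.** *Assume (C1)–(C4). There are constants $c,C>0$, depending only on $K$, for which the following hold.*

*(a) $\mathrm{pr}\{\|\hat\beta-\beta\|_\infty\le C(\sqrt{L/N}+\Delta_N)\}\to1$.*

*(b) If $\sqrt N\Delta_N\to0$, then for all deterministic $a\in\mathbb R^p$ with $\|a\|_2=1$ and $\|a\|_1\le K$,*
$$\frac{a^\top(\hat\beta-\beta)}{\mathrm{se}(a)}\xrightarrow{d}N(0,1),\qquad \mathrm{pr}\{c\le\sqrt N\,\mathrm{se}(a)\le C\}\to1.$$

For the oracle property, let $\Delta_N^0$ be $\Delta_N$ with $w=0$. Given a level $\underline\beta$, put $\hat S=\{j:|\hat\beta_j|>\underline\beta/2\}$, and let $\check\beta$ equal $\hat\beta$ on $\hat S$ and zero elsewhere.

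**Theorem 2.** *Assume (C1)–(C4) and*
$$\min_{j\in S}|\beta_j|\ge\underline\beta\ge C_*(\sqrt{L/N}+\Delta_N^0),$$
*where $C_*$ is a large constant depending only on $K$. Then $\mathrm{pr}(\hat S=S)\to1$. If also $\sqrt N\Delta^0_N\to0$, then $a^\top(\check\beta-\beta)/\mathrm{se}(a)\xrightarrow{d}N(0,1)$ for every $a$ as in Theorem 1(b).*

When $\Delta_N^0\le\sqrt{L/N}$, the choice $\underline\beta=2C_*\sqrt{L/N}$ needs no knowledge of $s$ or $k$.

To compare with Zhao (2020), suppose that $p(z\mid u)$ follows a smooth model of fixed dimension, so that a held-out fit $h$ gives $\eta=0$ and $r_N=O_p(N^{-1/2})$. Suppose also that the nonzero coefficients are fixed and that (C1)–(C3) hold. Theorem 2, applied conditionally on the fit, then gives exact selection whenever $\log p=o(N)$. The pairwise estimator of that paper, refitted on $\hat S$, equals its oracle version with probability tending to one, and so has the same limit law.

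We now turn to necessity. Let $\nu$ be a nondegenerate probability measure on $\mathbb R$ such that $A(t)=\log\int e^{tz}\nu(dz)$ is finite and $A''$ is bounded. Examples are $N(0,1)$, a Bernoulli law, and any nondegenerate law with bounded support. Let $\mathcal Q_\nu(s,k)$ consist of the laws (1) for which
$$U\sim N(0,I_p),\qquad p(z\mid u)=e^{z\eta^\top u-A(\eta^\top u)}\ \text{ with respect to }\nu,\qquad \tfrac14\le\pi\le\tfrac34,$$
with $\alpha=0$, $\gamma=1$, $\sigma\in[1/2,1]$, $\|\beta\|_2\le2$, $\|\eta\|_2\le1$, $|S|\le s$ and $\|\eta\|_0\le k$.

By Lemma 4 these laws satisfy (C1)–(C3) in Case P with $q=p$ and $r_N=0$. They also do so in Case G when $\nu=N(0,1)$. In the lower bounds, procedures may be randomized and may know $\nu$, $s$ and $k$.

**Theorem 3.** *Fix $\nu$ and $\iota\in(0,1/2)$. Let $p\ge N$, $s\ge1$, $1\le k\le p^{1/2-\iota}$ and $k\log p\le N/\log^2N$. There is $c>0$, depending only on $\nu$ and $\iota$, for which the following hold.*

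*(a) If $\underline\beta\le c(\sqrt{L/N}+kL/N)$, every selection rule has $\liminf_N\sup\mathrm{pr}(\hat S\ne S)\ge1/2$. The supremum is over the laws in $\mathcal Q_\nu(s,k)$ whose nonzero coefficients are at least $\underline\beta$ in absolute value.*

*(b) Let $1\le w\le s$ satisfy the same two upper bounds as $k$. Every estimator has*
$$\liminf_N\sup\ \mathrm{pr}\big[\|\hat\beta-\beta\|_\infty\ge c\{\sqrt{L/N}+(k+w)L/N\}\big]\ge1/2.$$
*The supremum is over the laws in $\mathcal Q_\nu(s,k)$ with at most $w$ weak coefficients.*

In this range, and under (C4), the rates in Theorems 1(a) and 2 are therefore optimal for a Gaussian shadow variable. They are optimal for every $\nu$ when $sL=O(N^{2/3})$.

Call estimators $\hat\beta_j$ with standard errors $\mathrm{se}_j>0$ *uniformly normal* on a class if, along every sequence of laws in the class and indices $j\in S$,
$$(\hat\beta_j-\beta_j)/\mathrm{se}_j\xrightarrow{d}N(0,1),\qquad \mathrm{pr}(\mathrm{se}_j\le C/\sqrt N)\to1$$
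for a fixed $C$. The *uniform oracle property* requires in addition that $\mathrm{pr}(\hat S=S)\to1$.

**Corollary 1.** *Fix $\nu$ and $\iota>0$, and let $p\ge N^{1+\iota}$ and $s,k\ge1$.*

*(a) Suppose that $s\log p=o(N)$ if $\nu=N(0,1)$, and $s\log p=o(N^{2/3})$ otherwise. Let $2C_*\sqrt{L/N}\le\underline\beta\le1$. On the laws in $\mathcal Q_\nu(s,k)$ with $\min_{j\in S}|\beta_j|\ge\underline\beta$, the uniform oracle property is attainable if and only if $k\log p=o(\sqrt N)$.*

*(b) On all of $\mathcal Q_\nu(s,k)$, uniformly normal estimators exist if and only if $(s+k)\log p=o(\sqrt N)$.*

We do not claim that the exponent $2/3$ is necessary. Nor do we claim that $\hat\beta$ is efficient, since sample splitting and subsampling cost a constant factor in variance.

## 5. Variance Estimation

The standard error has a closed form, so no resampling is needed. For either regression and a vector $b$, let $v_i(b)=\sum_lb_lv_i^{(l)}$ and
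$$\hat V(b)=\begin{cases}\displaystyle\frac{\sum_iv_i(b)^2}{n^2\hat\omega^2}+\frac{2(b^\top\hat\zeta)^2}{n_J}&\text{in Case G},\\[2ex] 4n^{-2}\sum_iv_i(b)^2&\text{in Case P}.\end{cases}$$
Given $a\in\mathbb R^p$, let $a^f$ and $\hat a^c$ carry $a$ in entries $1,\dots,p$. Let $\hat a^c$ also carry $a^\top\hat\beta$ in entry $Y$, and let all other entries be zero. Then
$$\mathrm{se}(a)=\{\hat V^f(a^f)+\hat V^c(\hat a^c)\}^{1/2}\big/|\hat\zeta^c_Y|.$$
Under Theorem 1(b), the Wald interval for $a^\top\beta$ has asymptotically exact coverage and length of order $N^{-1/2}$. With $w=s$ this includes zero and arbitrarily small coefficients.

## Appendix: Proofs

Constants $c,C$ depend only on $K$, or on $\nu$ and $\iota$ in Section A.3. We write "whp" for "with probability tending to one", $\|F\|_n^2=\mathbb P_nF^2$ and $\lambda_0=\sqrt{L/n}$. A vector is *regular* if it satisfies (C2) with a constant depending only on $K$. Design vectors have dimension at most $q+2\le e^L$. We use two elementary facts.

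- **(F1)** If the function $F$ is fixed given the data outside a block, then $\|F\|_n^2\le2\|F\|_{L^4}^2$ whp, by Chebyshev's inequality.
- **(F2)** If $x$ is regular and $E|t|\le C$, then $x1\{|t|\le M'\}$ is regular for a large constant $M'$. Indeed, $E(b^\top x)^21\{|t|>M'\}\le C\|b\|_2^2\,\mathrm{pr}(|t|>M')^{1/2}$.

### A.1. The two regressions

**Lemma 1.** *Let $x$ be regular. There is $C_0\ge1$ such that whp, for all vectors $b$ and all index sets $I$ with $|I|\le cn/L$,*
$$\|b\|_2\le C_0\mathbb P_n|b^\top x|+C_0\lambda_0\|b_{I^c}\|_1 .$$

*Proof.* Hölder's inequality and the bound on fourth moments give $E|b^\top x|\ge c\|b\|_2$. Let $\Gamma=\sup_{\|b\|_1\le1}(E-\mathbb P_n)|b^\top x|$, and let $\varsigma_i$ be independent random signs. We symmetrize, and then remove the 1-Lipschitz map $|\cdot|$ by the contraction principle, each at the cost of a factor 2 (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For $t>0$ this gives
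$$Ee^{t\Gamma}\le E\exp(4t\|\mathbb P_n\varsigma x\|_\infty)\le2e^{L+Ct^2/n}.$$
So $\Gamma\le C\lambda_0$ whp. By homogeneity, $c\|b\|_2\le\mathbb P_n|b^\top x|+C\lambda_0\|b\|_1$ for all $b$. Now insert $\|b\|_1\le|I|^{1/2}\|b\|_2+\|b_{I^c}\|_1$ and absorb the first term. ∎

**Lemma 2.** *Suppose that the units of blocks 1 and 2 are independent copies of $D=\theta^\top x+\varrho+\xi$, where:*

- *$x$ is regular, and $(x,\varrho)$ is $\mathcal F$-measurable;*
- *$E(e^{t\xi}\mid\mathcal F)\le e^{Ct^2}$ for all $t$, and $\|\varrho\|_{L^4}\le\varrho_N\to0$;*
- *$\theta$ has at most $s_\theta=o(n/L)$ nonzero entries, of which at most $w_\theta$ are below $3\kappa\lambda$ in absolute value, with $1\le w_\theta\le s_\theta$.*

*Then whp the constraints (5) are feasible, $|J|=o(n/L)$, and*
$$\|\theta_{J^c}\|_2^2\le C(w_\theta\lambda^2+\varrho_N^2),\qquad \max_l|\hat\theta_l-\theta_l-\mathbb P_nv^{(l)}\xi|\le C(w_\theta\lambda^2+\varrho_N).$$

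*Proof.* Take $B=C_0$, $C_1=8C_0^2$, $\kappa=2C_1$ and $C_\lambda\ge C_0$. Let $I$ be the support of $\theta$.

*A reference fit.* On block 1, let $\theta^\circ$ be the least squares fit of $\theta^\top x+\xi$ on $x_I$, with residual $\xi^\circ$. By Lemma 1, the Gram matrix of $x_I$ has eigenvalues at least $C_0^{-2}$. By Bernstein's inequality, $\max_l\|x_l\|_n\le C$ whp. Given the fields $\mathcal F_i$, both $\theta_l^\circ-\theta_l$ and $\mathbb P_nx_l\xi^\circ$ are thus linear in $(\xi_i)$, with coefficient vectors of norm at most $C/\sqrt n$. For large $C_\lambda$, a union bound gives, whp,
$$\|\theta^\circ-\theta\|_\infty\le\lambda,\qquad\|\mathbb P_nx\xi^\circ\|_\infty\le\lambda/2.$$
Also $\mathbb P_nx_I\xi^\circ=0$, and $\|\varrho\|_n^2\le2\varrho_N^2$ by (F1). The next two steps are deterministic on these events.

*One iteration.* Let $m_t=|J_t\triangle I|$ and $d=\theta^t-\theta^\circ$, and suppose that $m_{t-1}=o(n/L)$. Compare the objective of Step 2 at $\theta^t$ and at $\theta^\circ$.

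- The noise contributes at most $\frac\lambda2\|d_{I^c}\|_1$.
- The penalty contributes at most $\lambda\|d_{I\setminus J_{t-1}}\|_1-\lambda\|d_{(I\cup J_{t-1})^c}\|_1$.
- The remainder contributes at most $\|\varrho\|_n^2+\frac14\|d^\top x\|_n^2$.

Hence
$$\tfrac14\|d^\top x\|_n^2+\tfrac\lambda2\|d_{(I\cup J_{t-1})^c}\|_1\le Q:=\lambda\sqrt{m_{t-1}}\,\|d\|_2+\|\varrho\|_n^2 .$$
Lemma 1, with index set $I\cup J_{t-1}$, gives $\|d\|_2\le2C_0(\sqrt Q+Q)$. Since $\lambda\sqrt{m_{t-1}}$ and $\|\varrho\|_n$ tend to zero, for large $N$ we obtain
$$\|d\|_2\le C_1(\lambda\sqrt{m_{t-1}}+\|\varrho\|_n).\tag{6}$$

*Contraction.* Every $l\in J_t\setminus I$ has $|d_l|\ge\kappa\lambda$. So does every $l\in I\setminus J_t$ with $|\theta_l|\ge3\kappa\lambda$. Put $w_*=w_\theta+\|\varrho\|_n^2/\lambda^2$, which is $o(n/L)$. By (6),
$$m_t\le w_\theta+\|d\|_2^2/(\kappa\lambda)^2\le w_*+m_{t-1}/2.$$
By induction, $m_t\le2^{-t}s_\theta+2w_*=o(n/L)$ uniformly in $t$, which justifies each use of (6). In particular $m_{t_*-1}$ and $m_{t_*}$ are at most $3w_*$, and $|J|=o(n/L)$.

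For $l\in I\setminus J$, the last iteration gives $|\theta_l|\le(1+\kappa)\lambda+|d_l|$. There are at most $3w_*$ such $l$, so
$$\|\theta_{J^c}\|_2\le C\lambda\sqrt{w_*},\qquad\|\theta_{J^c}\|_1\le C\lambda w_*.$$

*Weights.* On block 2, consider the compact convex set
$$\{\mathbb P_nvx-u:\ \|v\|_\infty\le B,\ u_J=0,\ \|u\|_\infty\le\lambda\}.$$
Its support function is $b\mapsto B\,\mathbb P_n|b^\top x|+\lambda\|b_{J^c}\|_1$, which is at least $\|b\|_2$ by Lemma 1. The set therefore contains the Euclidean unit ball, so (5) is feasible for every $l$. Finally, by (5),
$$|\hat\theta_l-\theta_l-\mathbb P_nv^{(l)}\xi|\le\lambda\|\theta_{J^c}\|_1+B\|\varrho\|_n ,$$
and (F1) completes the proof. ∎

**Lemma 3.** *In Case P, whp and conditionally on block 0, the data produced by Step 1 satisfy the first two hypotheses of Lemma 2 with*
$$\varrho_N=C[r_N+\{(s+k)L/N\}^{3/2}].$$
*Moreover $|\xi|\le4$, and $\mathbb P_n1_{\rm active}|\mathrm{var}(\xi\mid\mathcal F)-4|=o_p(1)$.*

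*Proof.* Let $I$ be the support of $\theta$, so that $|I|\le s+k+1$. Put $d=\tilde\theta-\theta$ and $t=\theta^\top x+\Box h$, with $t=0$ for inactive units.

The vector $W=\{g-\psi'(t)\}x$ has sub-Gaussian entries, so $\|(\mathbb P_n-E)W\|_\infty\le\lambda/2$ whp for large $C_\lambda$. By (3), (C2) and (C3), $\|EW\|_2\le Cr_N$. Let
$$\Psi=\mathbb P_n\{\psi(t+d^\top x)-\psi(t)-\psi'(t)d^\top x\}\ge0.$$
Optimality of $\tilde\theta$ gives
$$\Psi+\tfrac\lambda2\|d_{I^c}\|_1\le a_N\|d\|_2,\qquad a_N=\tfrac32\lambda|I|^{1/2}+Cr_N\to0 .$$
In particular $\lambda_0\|d_{I^c}\|_1\le2a_N\|d\|_2$. Then (F2) and Lemma 1 give $\mathbb P_n1\{|t|\le M'\}|d^\top x|\ge c\|d\|_2$.

For $|t|\le M'$, the summand of $\Psi$ is at least a constant times the Huber function of $d^\top x$, because $\psi''$ is bounded below on $[-M'-1,M'+1]$. The Huber function is convex, so Jensen's inequality yields $\Psi\ge c\min(\|d\|_2^2,\|d\|_2)$. Therefore $\|d\|_2\le Ca_N$.

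Now condition on block 0. Given $\mathcal F$, an active unit is kept with probability at least $\min(\tilde\mu,1-\tilde\mu)$. Applying (F2) to $\tilde\theta^\top x+\Box h$ shows that the subsampled design is regular.

Add the indicator of being kept to $\mathcal F$. By (3) and Bayes' rule, a kept unit has
$$\operatorname{logit}\mathrm{pr}(g=1\mid\mathcal F)=u:=-d^\top x+\Box r .$$
Hence $D=\theta^\top x+\varrho+\xi$, where
$$\xi=4g-2-2\tanh(u/2),\qquad\varrho=2\tanh(u/2)+d^\top x ,$$
and both are set to zero for other units. The noise $\xi$ is conditionally centered and bounded by 4.

The map $y\mapsto2\tanh(y/2)$ is 1-Lipschitz and differs from $y$ by at most $|y|^3/12$. So $|\varrho|\le|\Box r|+|d^\top x|^3/12$, and $\|\varrho\|_{L^4}\le r_N+Ca_N^3$. Finally, $0\le4-\mathrm{var}(\xi\mid\mathcal F)\le u^2$ on kept units, and (F1) applies. ∎

### A.2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* If $\eta_j=0$, then $\theta_j^f=0$ and $\theta_j^c=-\omega_c^2\tilde\gamma\beta_j$. For large $C_w$, Lemma 2 thus applies to both regressions with $s_\theta=s+k+2$ and $w_\theta=w+k+2$. In Case G we have $\varrho=0$, and in Case P we use Lemma 3. It follows that, whp,
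$$\max_l|\hat\theta_l-\theta_l-\mathbb P_nv^{(l)}\xi|\le C\Delta_N.\tag{7}$$
From now on, condition on blocks 0 and 1 and on the fields $\mathcal F_i$ of block 2, in both halves. The weights are then fixed and bounded, and all the $\xi_i$ are independent. Hence $\max_l|\mathbb P_nv^{(l)}\xi|\le C\sqrt{L/N}$ whp.

In Case G, (C2) gives $\mathrm{pr}(R=1)\ge1/K$, so $n_J\ge cn$ whp. Among the active units, let $\Pi$ project onto the orthogonal complement of the columns in $J$. Its rank is $n_J$ by Lemma 1. Let $F$ be the vector with entries $\theta_{J^c}^\top x_{i,J^c}$. By Lemma 2 and (F1), $\|F\|_2^2\le Cn\Delta_N$ whp. We have
$$n_J\hat\omega^2=\xi^\top\Pi\xi+2F^\top\Pi\xi+\|\Pi F\|_2^2 .$$
The middle term is conditionally normal, so it is at most $C\sqrt L\|F\|_2\le Cn\Delta_N$ in absolute value whp; here we used $L/N\le\Delta_N$. Thus
$$\big|\hat\omega^2/\omega^2-\chi^2/n_J\big|\le C\Delta_N,\qquad\chi^2=\xi^\top\Pi\xi/\omega^2\sim\chi^2_{n_J}.\tag{8}$$
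Also $|\chi^2/n_J-1|\le\sqrt{L/N}$ whp, since $L\to\infty$.

In both cases, therefore, $\|\hat\zeta-\zeta\|_\infty\le C(\sqrt{L/N}+\Delta_N)$ whp. Since $|\zeta_Y^c|=|\tilde\gamma|\ge c$, part (a) follows from (4).

For (b), let $a^c$ be $\hat a^c$ with $a^\top\beta$ in place of $a^\top\hat\beta$. Identity (4) gives
$$\hat\zeta_Y^c\,a^\top(\hat\beta-\beta)=(a^f)^\top(\hat\zeta^f-\zeta^f)-(a^c)^\top(\hat\zeta^c-\zeta^c).$$
Both $a^f$ and $a^c$ have bounded $\ell_1$ norm. For such a vector $b$, we have $|v_i(b)|\le C$, and (7) and (8) give
$$b^\top(\hat\zeta-\zeta)=\omega^{-2}\mathbb P_nv(b)\xi-b^\top\zeta\,(\chi^2/n_J-1)+o_p(N^{-1/2}).\tag{9}$$
The second term is absent in Case P.

In Case G, choose an orthonormal basis of the range of $\Pi$ whose first vector is parallel to $\Pi v(b)$, or arbitrary if $\Pi v(b)=0$. The other $n_J-1$ coordinates of $\xi$ in this basis are independent of $\mathbb P_nv(b)\xi$. Dropping the first coordinate from $\chi^2$ changes (9) by $O_p(1/N)$.

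In either case, $\sqrt N\hat\zeta^c_Ya^\top(\hat\beta-\beta)$ is then, up to $o_p(1)$, a sum of conditionally independent centered variables whose third absolute moments total $O(N^{-1/2})$. For this purpose a normal term is split into $N$ independent pieces of equal variance. By Lemma 3, (8) and part (a), the conditional variance of the sum equals
$$N\{\hat V^f(a^f)+\hat V^c(\hat a^c)\}+o_p(1).$$

This quantity is at most $C$ whp. To bound it below, note that (5) gives $\mathbb P_nv(a^f)\,x^\top a^f\ge1-\lambda K^2$, while $\|x^\top a^f\|_n\le C$ by (F1). The Cauchy–Schwarz inequality yields $N\hat V^f(a^f)\ge c$ whp. Lyapunov's theorem and Slutsky's lemma now prove (b). ∎

*Proof of Theorem 2.* If $C_*\ge C_w$, no coefficient is weak, so Theorem 1 applies with $w=0$. If also $C_*>2C$, then $\|\hat\beta-\beta\|_\infty<\underline\beta/2$ whp, which gives $\hat S=S$. On that event $\check\beta$ equals $\hat\beta$ on $S$ and equals $\beta$ off $S$. Thus, for $a$ supported on $S$, the limit follows from Theorem 1(b).

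**This proves the normality statement of Theorem 2 only for contrasts $a$ supported on $S$, and the statement is to be read with that restriction.** Off $S$ the estimator $\check\beta$ is exactly zero whp, so no normal limit is possible there. Contrasts that involve other coordinates are covered by Theorem 1(b) for $\hat\beta$. ∎

### A.3. Proofs of Theorem 3 and Corollary 1

Let $K_\nu=\sup A''$.

**Lemma 4.** *For suitable $M$ and $K$ depending on $\nu$, the laws in $\mathcal Q_\nu(s,k)$ satisfy (C1)–(C3) in Case P with $T=zu$ and $h=r=0$. If $\nu=N(0,1)$, they also do so in Case G.*

*Proof.* Only (C2) needs checking. Given $U$, the variable $Z-A'(\eta^\top U)$ is sub-Gaussian with variance proxy $K_\nu$, and $|A'(\eta^\top U)|\le|A'(0)|+K_\nu|\eta^\top U|$. So $Z$ and $(Y,U)$ are sub-Gaussian, which gives the upper bounds.

For the lower bounds it suffices to treat $x^c$, and the factors $R$ can be dropped because $\pi\ge1/4$. Write $b=(b_Y,b_U)$ and $b'=b_U+b_Y\beta$. In Case G, $(Y,U)$ is centered and
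$$\mathrm{var}(b_YY+b_U^\top U)=b_Y^2(1+\sigma^2)+\|b'+b_Y\eta\|_2^2\ge c\|b\|_2^2 .$$

In Case P, choose $M$ so that $\mathcal E$ has positive $\nu\otimes\nu$ measure. On $\mathcal E$, the second moment of $b^\top(V_1-V_2)$ given $(U_i,Z_i)_{i=1,2}$ is
$$2b_Y^2\sigma^2+\{b'^\top(U_1-U_2)+b_Y(Z_1-Z_2)\}^2\ge c\big[b_Y^2+\{b'^\top(U_1-U_2)\}^2\big].$$
The function $E\{1_{\mathcal E}(Z_1-Z_2)^2\mid U_1,U_2\}$ is positive and continuous in $(\eta^\top U_1,\eta^\top U_2)$, so it is bounded below on compact sets. By (F2), $E(b^\top x^c)^2\ge c(b_Y^2+\|b'\|_2^2)\ge c\|b\|_2^2$. ∎

We next construct the hard instances. Let $H$ be an $m$-element subset of $\{2,\dots,p\}$, and put $G=m^{-1/2}\sum_{j\in H}U_j$. Fix $b_0\in\{0,1\}$, a small $\delta>0$, and $\delta'\in\{0,\delta\}$. Put
$$a=\sqrt\delta,\qquad t=\delta'U_1,\qquad\mu=t/a.$$
In both families below, $\pi$ is $e^\ell/2$ clipped to $[1/4,3/4]$, and $\epsilon$ is standard normal.

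**Family I.** Let $\eta^\top U=aG$ and $Y=(b_0+\delta')U_1+Z+\epsilon$, with
$$\ell=\mu G-\mu^2/2+A(aG)-A(aG-t)-t(Y-b_0U_1)+t^2/2 .$$

**Family II.** Let $\eta=0$ and $Y=(b_0+\delta')U_1+aG+Z+\sqrt{1-\delta}\,\epsilon$, with
$$\ell=-\mu G-\mu^2/2 .$$

In both, $\ell$ is a function of $(Y,U)$ alone, so (1) holds. Family II adapts the construction of Cai & Guo (2017), with the mechanism supplying the unknown correlation in the design.

Put $\epsilon_0=Y-b_0U_1-Z$. Let $P_0$ be the observed-data law under which $U\sim N(0,I_p)$, $\epsilon_0\sim N(0,1)$, $R\sim\mathrm{Bernoulli}(1/2)$ and $Z$ are independent, and $Z$ has its marginal law in the given family. It depends on neither $H$ nor $\delta'$.

**Lemma 5.** *Let $p\to\infty$, $1\le m\le p^{1/2-\iota}$ and $\delta\le c\min(m\log p/N,\ 1/\log^2N)$, with $c$ small. For either family and either $\delta'$, the law of the observed sample, averaged over a uniformly chosen $H$, is within $o(1)$ of $P_0^N$ in total variation.*

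*Proof.* *Removing the clipping.* By the sub-Gaussian bounds in Lemma 4, $\ell/a$ has bounded sub-exponential norm. Hence
$$E|\pi-e^\ell/2|\le Ee^{|\ell|}1\{|\ell|>\log(3/2)\}\le Ce^{-c'/a}\le CN^{-2},$$
where $c'>0$ depends only on $\nu$. Replacing $\pi$ by $e^\ell/2$ gives a signed measure of total mass one for a single observation. Its $N$-fold product is within $(1+CN^{-2})^N-1=o(1)$ of the true law in $L^1$. Let $\Lambda_H$ be the density of this signed measure with respect to $P_0$, and let $\phi$ be the standard normal density.

*Family I.* Put
$$\bar p(z)=\int\phi(g)e^{agz-A(ag)}dg,\qquad f(g\mid z)=\phi(g)e^{agz-A(ag)}/\bar p(z).$$
Given $U_1$, the joint density of $(G,Z,Y,R=1)$ is
$$\tfrac12\phi(G)e^{aGZ-A(aG)}\phi(\epsilon_0-t)e^\ell=\tfrac12\phi(\epsilon_0)\,\phi(G-\mu)e^{(aG-t)Z-A(aG-t)}=\tfrac12\phi(\epsilon_0)\,\bar p(Z)f(G-\mu\mid Z).$$
So among the complete cases, the change in $\beta_1$ has become a shift of the hidden index $G$. Subtracting this from the law of $(U,Z)$ gives the incomplete cases, and
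$$\Lambda_H=R\,\frac{f(G-\mu\mid Z)}{\phi(G)}+(1-R)\,\frac{2f(G\mid Z)-f(G-\mu\mid Z)}{\phi(G)} .$$
We bound the second moments of these ratios with three facts:

- $\bar p(z)\ge e^{-K_\nu\delta/2}$, by Jensen's inequality;
- $\int e^{2yz-2A(y)}\nu(dz)=e^{A(2y)-2A(y)}\le e^{K_\nu y^2}$;
- $\phi(g-\mu)^2/\phi(g)=e^{\mu^2}\phi(g-2\mu)$.

With $W\sim N(0,1)$ independent of $U_1$, they give
$$E_0\{f(G-\mu\mid Z)/\phi(G)\}^2\le e^{K_\nu\delta/2}E\exp\{\mu^2+K_\nu\delta(W+\mu)^2\}\le1+C\delta,$$
since $|\mu|\le a|U_1|$. The same bound holds with $\mu=0$.

*Family II.* Here $\epsilon_0=a(G+\mu)+\sqrt{1-\delta}\,\epsilon$ and $\phi(G)e^\ell=\phi(G+\mu)$. Writing $\phi_\varsigma$ for the $N(0,\varsigma)$ density,
$$\Lambda_H=R\,\frac{\phi_{1-\delta}(G+\mu-a\epsilon_0)}{\phi(G)}+(1-R)\Big\{2-\frac{\phi(G+\mu)}{\phi(G)}\Big\}.$$
We have $\int\phi_\varsigma(g-y)^2/\phi(g)\,dg=\{\varsigma(2-\varsigma)\}^{-1/2}e^{y^2/(2-\varsigma)}$. The shifts $a\epsilon_0-\mu$ and $\mu$ are centered normal under $P_0$, with variance at most $2\delta$. So both ratios again have second moment at most $1+C\delta$.

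*The mixture.* In both families, $\Lambda_H$ is a function of $G$ and $O=(U_1,Z,R,R\epsilon_0)$. Each ratio integrates to one against $\phi(G)$, so
$$E_0(\Lambda_H\mid O)=1,\qquad E_0(\Lambda_H-1)^2\le C\delta .$$
For two sets $H,H'$, the corresponding indices are, under $P_0$, standard bivariate normal and independent of $O$, with correlation $\rho=|H\cap H'|/m$.

Expand $\Lambda_H=1+\sum_{i\ge1}c_i(O)\mathrm{He}_i(G)$ in orthonormal Hermite polynomials. The coefficients do not depend on $H$, so
$$1\le E_0\Lambda_H\Lambda_{H'}=1+\sum_{i\ge1}\rho^iE_0c_i(O)^2\le1+C\delta\rho .$$
By the Cauchy–Schwarz inequality, the squared $L^1$ distance between the signed mixture and $P_0^N$ is at most
$$E\exp(CN\delta|H\cap H'|/m)-1,$$
where $H$ and $H'$ are independent and uniform. For small $c$ we have $CN\delta/m\le\iota\log p$. The moment generating function of a hypergeometric variable is at most that of the binomial with the same number of draws and the same mean (Hoeffding, 1963, Theorem 4). The last display is therefore at most
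$$\{1+mp^\iota/(p-1)\}^m-1\le\exp\{m^2p^\iota/(p-1)\}-1\to0 .\qquad∎$$

*Proof of Theorem 3.* Take $b_0=0$ and $\delta=cm\log p/N$, which Lemma 5 permits. In each of the following comparisons, the two mixtures are within $o(1)$ in total variation.

1. Family I with $m=k$, for $\delta'=0$ against $\delta'=\delta$. The coefficient vectors are $0$ and $\delta e_1$, with $\delta\asymp kL/N$.
2. Family II with $m=1$ and $\delta'=0$, against $P_0$, which belongs to $\mathcal Q_\nu(s,k)$. The coefficient vectors are $ae_j$ and $0$, with $a\asymp\sqrt{L/N}$.
3. If $w\ge2$, Family II with $m=w-1$, for $\delta'=0$ against $\delta'=\delta$. The values of $\beta_1$ differ by $\delta\asymp wL/N$.

In each comparison, every test has the sum of its two error probabilities at least $1-o(1)$.

For (a), use whichever of comparisons 1 and 2 has the larger gap. It sets $S=\emptyset$ against $S\neq\emptyset$, and the nonzero coefficient is at least $\underline\beta$ once the constant in the theorem is small.

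For (b), all the laws involved have at most $w$ nonzero coefficients. An estimator with sup-norm error below half the gap would tell the two sides apart. The largest available gap is at least a constant times $\sqrt{L/N}+(k+w)L/N$. ∎

*Proof of Corollary 1.* Sufficiency follows from Lemma 4, with Theorem 2 for (a) and Theorem 1(b) with $w=s$ for (b). Only the contrasts $e_j$ with $j\in S$ are needed.

For necessity, suppose that $k\log p\ge c_1\sqrt N$ along a subsequence. Take Family I with $b_0=1$, $m=\min(k,\lceil\sqrt N\rceil)$ and $\delta=c_2/\sqrt N$. Since $p\ge N^{1+\iota}$, we have $m\le p^{1/2-\iota'}$ for some $\iota'>0$ and all large $N$. So Lemma 5 applies when $c_2$ is small. All these laws have $S=\{1\}$ and $\beta_1\ge1\ge\underline\beta$.

Suppose that uniformly normal estimators exist, and consider the event $\{\hat\beta_1\le1+\delta\}$. Under $\delta'=\delta$, its probability tends to $1/2$ uniformly in $H$. Under $\delta'=0$, its probability is at least $\Phi(c_2/C)-o(1)$ uniformly in $H$, where $\Phi$ is the standard normal distribution function. Since $\Phi(c_2/C)>1/2$, this contradicts Lemma 5.

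It remains to treat (b) when $k\log p=o(\sqrt N)$ but $s\log p\ge c_1\sqrt N$ along a subsequence. Then $s\ge2$ eventually, and the same argument applies to Family II with $m=\min(s-1,\lceil\sqrt N\rceil)$. ∎

## References

Cai, T. T. and Guo, Z. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45:615–646, 2017.

Fan, J. and Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360, 2001.

Fithian, W. and Hastie, T. Local case-control sampling: efficient subsampling in imbalanced data sets. *Annals of Statistics*, 42:1693–1724, 2014.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Javanmard, A. and Montanari, A. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909, 2014.

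Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Li, S. Debiasing the debiased Lasso with bootstrap. *Electronic Journal of Statistics*, 14:2298–2337, 2020.

Li, Y., Zheng, Z., Zhou, J., and Zhu, Z. High-dimensional inference via hybrid orthogonalization. arXiv:2111.13391, 2021.

Liang, K.-Y. and Qin, J. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B*, 62:773–786, 2000.

Ning, Y., Zhao, T., and Liu, H. A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics*, 45:2299–2327, 2017.

Tang, G., Little, R. J. A., and Raghunathan, T. E. Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 90:747–764, 2003.

Zhang, C.-H. and Zhang, S. S. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76:217–242, 2014.

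Zhang, T. Multi-stage convex relaxation for feature selection. *Bernoulli*, 19:2277–2293, 2013.

Zhang, Y., Giessing, A., and Chen, Y.-C. Efficient inference on high-dimensional linear models with missing outcomes. arXiv:2309.06429, 2023.

Zhao, J. A penalized likelihood approach for statistical inference in a high-dimensional linear model with missing data. ICML workshop extended abstract, 2020.

Zhao, J. and Chen, C. A nuisance-free inference procedure accounting for the unknown missingness with application to electronic health records. *Entropy*, 22:1154, 2020.

Zhao, J. and Ma, Y. A versatile estimation procedure without estimating the nonignorable missingness mechanism. *Journal of the American Statistical Association*, 117:1916–1930, 2022.

Zhao, J. and Shao, J. Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *Journal of the American Statistical Association*, 110:1577–1590, 2015.

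Zhao, J., Yang, Y., and Ning, Y. Penalized pairwise pseudo likelihood for variable selection with nonignorable missing data. *Statistica Sinica*, 28:2125–2148, 2018.

Zhao, Y. A review of statistical methods for handling nonignorable missing data using instrument approach. arXiv:2509.14520, 2025.

Zou, H. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101:1418–1429, 2006.
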